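# Variable Selection and Estimation in Varying-Coefficient Models When the Time Origin Is Unknown

Claude

*Autonomous unpublished manuscript*

Varying-coefficient models describe how covariate effects change with the time since an event, but the date of that event is often unknown. We develop a minimax theory for this situation. We assume a fixed number of covariates, periodic coefficient functions of smoothness $r\ge1$, uniform visit times, and a normal error in each subject's time origin. From $n$ such subjects the coefficient functions can be estimated only at the rate $(\log n)^{-r/2}$. Selection can be far easier, and the support of the covariates decides when. For independent covariates, the smallest detectable effect has exact order $n^{-1/4}$ if the covariate takes at least three values, $n^{-r/(4r+1)}$ if it is binary and sometimes changes between visits, and $(\log n)^{-r/2}$ if it is binary and fixed. For general supports and uncorrelated errors, a polynomial order is possible exactly when a phase-retrieval condition holds. We then add $m$ subjects with known origins, where $n=m^\gamma$. For baseline covariates of known distribution, independent errors, and at least $\gamma+1$ visits, we find the minimax estimation rate for every $\gamma$, up to logarithmic factors. It passes through infinitely many plateaus $m^{-r/(2r+1/h)}$, $h=1,2,\ldots$, which are determined by the sizes of Sidon sets.

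KEY WORDS: Berkson error; Longitudinal data; Minimax rate; Phase retrieval; Random shift; Sidon set.

## 1. INTRODUCTION

In a varying-coefficient (VC) model for repeated measurements, the effect of each covariate is a smooth function of time. The relevant clock is often biological, such as time since infection or phase within a cycle. Intervals between visits are then recorded accurately, while the starting point is not. This leads to the model

$$y_{ij}=\mathbf x_{ij}^T\boldsymbol\beta(t_{ij}+\delta_i)+\varepsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,J. \tag{1}$$

Here $\mathbf x_{ij}=(1,x_{ij}^{(1)},\ldots,x_{ij}^{(p)})^T$, $\boldsymbol\beta=(\beta_0,\ldots,\beta_p)^T$, $t_{ij}$ is the recorded time, and $\delta_i$ is an unobserved error in the origin. We call such subjects *undated*, and we call a subject *dated* if $\delta_i$ is known to be 0.

Wang, Li, and Huang (2008) showed that a group SCAD estimator selects the nonzero $\beta_k$'s consistently and estimates them at the optimal rate. Later work treats many covariates, minimax risk, and the identification of constant effects (Wei, Huang, and Li 2011; Cheng et al. 2014; Klopp and Pensky 2015; Lu et al. 2026). All of it takes the time index as observed. Yet the first application of Wang et al. is indexed by time since HIV infection, an event that is not observed directly. Latent origins are also common in studies of disease progression (Donohue et al. 2014).

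Three lines of research bear on (1).

- Regression with Berkson errors and estimation from randomly shifted curves have been treated as deconvolution problems. Normal errors lead to logarithmic rates (Delaigle, Hall, and Qiu 2006; Bigot and Gadat 2010; Meister 2010).
- Multi-reference alignment recovers one signal from completely observed shifted copies by means of shift-invariant moments (Bandeira, Niles-Weed, and Rigollet 2020). The results of Dou, Fan, and Zhou (2024) and Al-Ghattas et al. (2025) in high or infinite dimension rely on lower bounds for the Fourier coefficients.
- With one visit, (1) is a random-coefficient regression. Hildreth and Houck (1968) estimated coefficient variances from squared residuals. Hermann and Holzmann (2021) showed that three support points per covariate identify these variances, and studied their selection.

To our knowledge, none of this work determines how small an effect can be selected in (1), or how much undated subjects contribute to estimation.

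This article addresses both questions, with no lower bounds on Fourier coefficients. For selection, we sort covariates into four classes according to their joint support. We find the exact minimax threshold in three classes and polynomial bounds in the remaining one. For estimation, we combine dated and undated subjects and find the minimax exponent for every polynomial relation between their numbers, given enough visits and independent errors. Undated subjects reveal the Fourier phases of a curve only through additive relations among its frequencies. The hardest curves are therefore those whose frequencies satisfy few relations, and the rate is set by how large such a set of frequencies can be.

Section 2 defines the classes, and Section 3 describes the procedures. Section 4 states the conditions and results. Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the Appendix.

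## 2. SHIFT-INVARIANT MOMENTS AND COVARIATE CLASSES

We take time to be the circle $[0,1)$, with addition modulo 1 and $L_2$-norm $\|\cdot\|$. Let $\iota=\sqrt{-1}$ and $\phi_l(t)=\exp(2\pi\iota lt)$. Write $\mathbf b_l=(b_{0l},\ldots,b_{pl})^T=\int\boldsymbol\beta\phi_{-l}$ and $g_l=E\phi_l(\delta_i)$. The coordinate vectors are $\mathbf e_0,\ldots,\mathbf e_p$. For $\mathbf c\in\mathbb C^{p+1}$, define

$$q_{\mathbf c}(\mathbf x,\mathbf x')=(\mathbf x^T\mathbf c)\,\overline{(\mathbf x'^T\mathbf c)}.$$

Let $E_x$ denote expectation given the covariates. Under the conditions of Section 4, integration over the visit times gives

$$E_x\{y_{i1}\phi_{-l}(t_{i1})\}=g_l\,\mathbf x_{i1}^T\mathbf b_l, \tag{2}$$

$$E_x(y_{i1}^2)=\mathbf x_{i1}^T\Big(\int\boldsymbol\beta\boldsymbol\beta^T\Big)\mathbf x_{i1}+E\varepsilon_{i1}^2, \tag{3}$$

$$E_x\{y_{i1}y_{i2}\phi_{-l}(t_{i1}-t_{i2})\}=q_{\mathbf b_l}(\mathbf x_{i1},\mathbf x_{i2})+v_l. \tag{4}$$

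The constant $v_l$ is zero when the errors are uncorrelated given the times.

A method that fits the conditional mean, such as group SCAD, works through (2), where $g_l$ suppresses high frequencies. Identities (3) and (4) do not involve $g_l$. They are quadratic in the covariates, however, so their usefulness depends on which quadratic forms the design can distinguish.

Let $\mathcal X_1$ be the support of $\mathbf x_{i1}$ and $\mathcal X_2$ the support of $(\mathbf x_{i1},\mathbf x_{i2})$. Among real symmetric matrices, set

$$\mathcal Q_1=\{\mathbf Q:\mathbf x^T\mathbf Q\mathbf x=0\text{ on }\mathcal X_1\},\qquad \mathcal Q_2=\{\mathbf Q:\mathbf x^T\mathbf Q\mathbf x'=0\text{ on }\mathcal X_2\}.$$

Our conditions imply $\mathcal Q_2\subset\mathcal Q_1$. Vectors $\mathbf c,\mathbf c'\in\mathbb C^{p+1}$ are *twins for covariate $k$* if $c_k\ne0$, $c'_k=0$, and $q_{\mathbf c}=q_{\mathbf c'}$ on $\mathcal X_2$. A covariate $k\ge1$ belongs to

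- **class I** if $Q_{kk}=0$ for all $\mathbf Q\in\mathcal Q_1$;
- **class II** if it is not in class I, but $Q_{kk}=0$ for all $\mathbf Q\in\mathcal Q_2$;
- **class III** if it is in neither of these classes and has no twins;
- **class IV** if it has twins.

The classes are disjoint, because twins give $\mathbf Q=\mathrm{Re}(\mathbf c\mathbf c^*-\mathbf c'\mathbf c'^*)\in\mathcal Q_2$ with $Q_{kk}>0$. For baseline covariates, meaning those constant across visits, the absence of twins says that the moduli $|\mathbf x^T\mathbf c|$ determine whether $c_k=0$. This is a weak form of conjugate phase retrieval (Evans and Lai 2020).

## 3. SELECTION AND ESTIMATION PROCEDURES

Covariate $k$ is retained when the statistic for its class exceeds a cutoff. The cutoffs and the truncation points $L$ are given in Appendix A.2.

*Class I.* Regress $y_{i1}^2$ on the products $x_{i1}^{(a)}x_{i1}^{(b)}$, $0\le a\le b\le p$. Let $T_1$ be the coefficient of $(x_{i1}^{(k)})^2$. This is essentially the Hildreth–Houck estimator.

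*Class II.* Regress $y_{i1}y_{i2}\sum_{|l|\le L}\phi_l(t_{i1}-t_{i2})$ on the products $x_{i1}^{(a)}x_{i2}^{(b)}$, $0\le a,b\le p$. Let $T_2$ be the coefficient of $x_{i1}^{(k)}x_{i2}^{(k)}$.

*Class III.* For each $l$, regress $y_{i1}y_{i2}\phi_{-l}(t_{i1}-t_{i2})$ on the same products, and call the fitted function $\hat q_l$. With $\|\cdot\|_n$ the empirical $L_2$-norm, set

$$T_3=\sum_{|l|\le L}\ \inf_{\mathbf c'}\|\hat q_l-q_{\mathbf c'}\|_n. \tag{5}$$

The infimum is over $c'_k=0$ and $|\mathbf c'|\le M'$, where $M'$ is an upper bound for all $|\mathbf b_l|$.

*Class IV.* Regress $y_{i1}\phi_{-l}(t_{i1})/g_l$ on $\mathbf x_{i1}$ to obtain $\hat b_{kl}$. Let $T_4$ be the norm of the deconvolution estimate $\hat\beta_k=\sum_{|l|\le L}\hat b_{kl}\phi_l$.

When dated subjects are available, we estimate a mean curve $\mathbf x^T\boldsymbol\beta$ as follows. Appendix A.4 gives the details.

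Step 1: Use undated subjects to group the first $L$ Fourier coefficients by modulus.

Step 2: Start from a list of all candidate curves on a grid. For $s=2,\ldots,h$, use moments of order $2s$ to replace it by a list whose log-cardinality is about $L^{1/s}$.

Step 3: Use the dated subjects to choose one member of the final list.

## 4. LARGE-SAMPLE PROPERTIES

Throughout, $p$, $J\ge2$, and the covariate distribution are fixed. We use the following conditions.

(C1) Subjects are iid. The visit times are independent, uniform on the circle, and independent of $\delta_i$. The covariates are independent of the times, shift, and errors taken together.

(C2) The covariates are bounded and exchangeable across visits, $E(\mathbf x_{i1}\mathbf x_{i1}^T)$ is nonsingular, and $(\mathbf x,\mathbf x)\in\mathcal X_2$ for every $\mathbf x\in\mathcal X_1$.

(C3) Given the times and the shift, the errors have mean 0 and fourth moments at most $M$.

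(C4) $\sum_l(1+|l|)^{2r}|b_{kl}|^2\le M$ for $k=0,\ldots,p$, where $r\ge1$.

(C5) The shift is $N(0,\tau^2)$ modulo 1, with $\tau>0$. Thus $g_l=\exp(-2\pi^2\tau^2l^2)$.

The exchangeability and support requirements in (C2) hold automatically for baseline covariates. Condition (C3) allows arbitrary within-subject correlation.

Consider testing $\beta_k=0$ against $\|\beta_k\|\ge\rho$, where the other coefficient functions are restricted only by (C4). The risk of a test is the sum of its two worst-case error probabilities.

- An order $\rho_n$ is *sufficient* if some test has risk tending to 0 whenever $\rho/\rho_n\to\infty$. The test may not use the error distribution.
- It is *necessary* if the smallest risk tends to 1 whenever $\rho/\rho_n\to0$, even when the errors are known to be iid $N(0,\sigma^2)$ and independent of everything else.
- It is the *threshold* if it is both.

**Theorem 1.** Suppose that (C1)–(C5) hold.

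a. In class I, the threshold is $n^{-1/4}$.

b. In class II, the threshold is $n^{-r/(4r+1)}$.

c. In class III, $n^{-\kappa}$ is necessary for every $\kappa>r/(4r+3/2)$. If the errors are uncorrelated given the times, then $n^{-r/\{a(4r+2)\}}$ is sufficient, where $a\ge1$ depends only on the covariate distribution.

d. In class IV, the threshold is $(\log n)^{-r/2}$. The lower bound holds for any number of visits, and also in the absence of noise.

The sufficiency statements in parts a–c hold for an arbitrary unknown shift distribution.

With uncorrelated errors, then, effects of polynomially small size can be selected if and only if the covariate has no twins. Applying the tests to $k=1,\ldots,p$ recovers the true model with probability tending to 1, provided that each nonzero effect is of larger order than its sufficient order. For comparison, the classical detection rate with a known index is $n^{-2r/(4r+1)}$ (Ingster and Suslina 2003).

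**Corollary 1.** Suppose that (C1)–(C5) hold and that the $p$ covariate sequences are mutually independent. The threshold for covariate $k$ is

a. $n^{-1/4}$ if it takes at least three values;

b. $n^{-r/(4r+1)}$ if it takes two values and changes between visits with positive probability;

c. $(\log n)^{-r/2}$ if it takes two values and never changes.

Class III is not empty, and it produces a further exponent.

**Theorem 2.** Suppose that (C1)–(C5) hold, with three baseline covariates whose joint support is the unit sphere in $\mathbb R^3$. Then each covariate is in class III. The order $n^{-r/(4r+2)}$ is sufficient, even with correlated errors, and $n^{-\kappa}$ is necessary for every $\kappa>r/(4r+2)$.

We turn to estimation. Suppose that $m$ dated subjects are observed in addition to the $n$ undated ones. For integers $h\ge1$, define

$$A_h=m^{-r/(2r+1/h)},\qquad U_h=n^{-r/\{(h+1)(4r+1/h)\}},\qquad \rho^*=\max_{h\ge1}\min(A_h,U_h). \tag{6}$$

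**Theorem 3.** Suppose that (C1)–(C4) hold and that the undated subjects satisfy (C5). The lower bounds refer to iid normal errors.

a. If $m=0$, then the minimax rate for estimating any $\beta_k$ in $L_2$ is $(\log n)^{-r/2}$.

b. Let $n=\lceil m^\gamma\rceil$ for a fixed $\gamma>0$, and let $J\ge\gamma+1$. Suppose that the covariates are baseline covariates with a known distribution, and that the errors are independent of one another and of the times and shifts. Then there are a constant $C$ and an estimator such that, uniformly over (C4),
$$P\{\max_k\|\hat\beta_k-\beta_k\|\le\rho^*(\log n)^C\}\to1.$$
Conversely, for every estimator and every $k$,
$$\sup_{\boldsymbol\beta}P\{\|\hat\beta_k-\beta_k\|\ge\rho^*(\log n)^{-C}\}\to1.$$

The upper bound in part b holds for an arbitrary unknown shift distribution. The lower bound holds for every fixed $J$.

The first level, $A_1=m^{-r/(2r+1)}$, is the usual optimal rate for the dated subjects alone. Undated subjects do not improve its exponent until $\gamma$ exceeds $2(4r+1)/(2r+1)$. Beyond that point, the exponent alternates between linear growth and plateaus, and it tends to $1/2$. Subjects who by themselves yield only a logarithmic rate can therefore make the problem nearly parametric for the dated sample.

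## 5. EXAMPLES

Take $r=2$. The selection thresholds are $n^{-1/4}$ for a three-dose study and $1/\log n$ for a two-arm study. They are $n^{-2/9}$ for a binary treatment that is randomized anew at each visit. A third dose, or a change of treatment within subjects, thus turns a logarithmic problem into a polynomial one.

For estimation, write $\rho^*\asymp m^{-\kappa(\gamma)}$. Table 1 shows the first pieces of $\kappa$.

*Table 1. Minimax estimation exponent for $r=2$*

| $\gamma$ | $(0,\frac{18}5]$ | $[\frac{18}5,4]$ | $[4,\frac{17}3]$ | $[\frac{17}3,\frac{153}{26}]$ | $[\frac{153}{26},\frac{100}{13}]$ |
|---|---|---|---|---|---|
| $\kappa(\gamma)$ | $2/5$ | $\gamma/9$ | $4/9$ | $4\gamma/51$ | $6/13$ |

The CD4 analysis of Wang et al. (2008) uses smoking status, age, and preinfection CD4 percentage. Smoking is binary and fixed, so it is in class IV. The other two are in class I when regarded as jointly continuous variables. Our theorems do not apply literally to that study, since its time scale is not periodic and its origin error need not be normal. Two of the arguments do carry over unchanged to the real line. The statistic $T_1$ does not use the recorded times, and it estimates $E\beta_k(t_{i1}+\delta_i)^2$ at the root-$n$ rate. The class IV lower bound uses only sinusoids and a normal shift.

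## 6. DISCUSSION

When the origin is unknown, selection and estimation depend on different things. Selection depends on the quadratic equations satisfied by the covariates. Estimation with a dated subsample depends on the additive equations satisfied by the frequencies.

We have not found the exact exponent for every class III design, and the general upper bound for that class requires uncorrelated errors. The estimator of Theorem 3b searches lists of exponential size. It identifies the statistical limit but is not a practical algorithm. We also do not know whether fewer than $\gamma+1$ visits suffice. Adaptation to $r$, growing $p$, and a full treatment of nonperiodic time remain open.

## APPENDIX: PROOFS

Constants $c$ and $C$ may change from line to line. Conditions (C2)–(C4) imply that $\boldsymbol\beta$ is bounded and that $y_{ij}$ has a bounded fourth moment given the times and covariates.

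### A.1 Useful Lemmas

**Lemma A.1.** Let $\mathbf F_i$ be iid bounded vectors, with second-moment matrix $\boldsymbol\Gamma$ and sample version $\hat{\boldsymbol\Gamma}$. Let $\mathbf a$ be orthogonal to the kernel of $\boldsymbol\Gamma$. With probability tending to 1, $\boldsymbol\Gamma/2\preceq\hat{\boldsymbol\Gamma}\preceq2\boldsymbol\Gamma$, and the least squares weights $w_i=\mathbf F_i^T\hat{\boldsymbol\Gamma}^+\mathbf a/n$ satisfy $\sum_iw_i\mathbf F_i=\mathbf a$ and $\max_i|w_i|\le C/n$.

*Proof.* Almost surely, $\mathbf F_i$ lies in the range of $\boldsymbol\Gamma$. Apply the law of large numbers on that subspace. ∎

**Lemma A.2.** Assume (C5), with errors independent of the shifts. Suppose that $\boldsymbol\beta$ has period $1/N$ for an integer $N\ge C_0(\log n)^{1/2}$, where $C_0$ is large. Replacing the shift distribution by the uniform distribution changes the law of the undated sample by at most $1/n$ in total variation.

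*Proof.* The data depend on $\delta_i$ only through $N\delta_i$ modulo 1. The density of this variable differs from 1 by at most $\sum_{l\ne0}g_{Nl}\le n^{-2}$. ∎

In the lower bounds we take $\sigma=1$. Let $P_0$ be the law of one subject when $\boldsymbol\beta=0$. The density of one undated subject with respect to $P_0$ is

$$f_{\boldsymbol\beta}=E_\delta\exp(\mathbf y^T\boldsymbol\mu-|\boldsymbol\mu|^2/2),\qquad \mu_j=\mathbf x_j^T\boldsymbol\beta(t_j+\delta).$$

Put $\|f\|_*^2=E_0(f^2e^{|\mathbf y|})$. The next lemma is a moment expansion of the kind used by Bandeira et al. (2020).

**Lemma A.3.** Suppose that $|\boldsymbol\mu|\le1$ always. Then $\chi^2(f\,\|\,f_{\boldsymbol\beta})\le C\|f-f_{\boldsymbol\beta}\|_*^2$ for every density $f$. For each fixed $K$,

$$f_{\boldsymbol\beta}=1+\sum_{s=1}^K\sum_{j_1,\ldots,j_s}H_{j_1\cdots j_s}(\mathbf y)\,E_\delta(\mu_{j_1}\cdots\mu_{j_s})+\mathrm{rem},\qquad\|\mathrm{rem}\|_*^2\le CE|\boldsymbol\mu|^{2K+2}.$$

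The $H$'s are fixed polynomials, with $H_j=y_j$ and $H_{jj'}=(y_jy_{j'}-1\{j=j'\})/2$.

*Proof.* The first claim follows from $f_{\boldsymbol\beta}\ge e^{-|\mathbf y|-1/2}$. For the second, apply Taylor's theorem in $\boldsymbol\mu$. The remainder is at most $C|\boldsymbol\mu|^{K+1}e^{2|\mathbf y|}$, and $\mathbf y$ is independent of the times and covariates under $P_0$. ∎

The total variation distance between two $n$-fold products is at most $(n\chi^2)^{1/2}$. To prove that an order is necessary, it suffices to find two priors whose mixtures are $o(1)$ apart in total variation and which satisfy the respective hypotheses with probability tending to 1.

Our priors have the form

$$\boldsymbol\beta(u)=2\alpha\sum_{l\in F}\mathrm{Re}\{\xi_l\mathbf c_l\phi_l(u)\},\qquad B=|F|,\quad\eta^2=\alpha^2B. \tag{A.1}$$

Here $F$ is a set of positive integers and the $\mathbf c_l$'s are bounded. The $\xi_l$'s are iid uniform on the complex unit circle and independent of the $\mathbf c_l$'s. We always arrange that $\eta(\max F)^r\to0$. Then (C4) holds for large $n$, and $|\boldsymbol\mu|\le C\eta B^{1/2}\to0$. By Khintchine's inequality, the prior mean of $\|\mathrm{rem}\|_*^2$ is at most $C\eta^{2K+2}$.

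**Lemma A.4.** Let $Z_1,\ldots,Z_n$ be iid in a Euclidean space, with mean $\zeta$ and variance at most $\omega^2$ in every direction. Let $\mathcal L$ be a finite set with $H=\log(n|\mathcal L|)\le cn$. One can choose $\hat\zeta\in\mathcal L$ so that, with probability at least $1-1/n$,

$$|\hat\zeta-\zeta|\le3\,\mathrm{dist}(\zeta,\mathcal L)+C\omega(H/n)^{1/2}.$$

*Proof.* We use the minimum-distance method (Devroye and Lugosi 2001). Consider the unit vectors $u$ along differences of members of $\mathcal L$. With the stated probability, medians of means over $CH$ blocks give estimates $\hat m_u$ that are all within $\epsilon=C\omega(H/n)^{1/2}$ of $\langle\zeta,u\rangle$. This follows from the Chebyshev and Hoeffding inequalities and a union bound.

Let $\hat\zeta$ minimize $D(z)=\max_u|\langle z,u\rangle-\hat m_u|$ over $\mathcal L$, and let $z_0\in\mathcal L$ be nearest to $\zeta$. Then $|\hat\zeta-z_0|\le D(\hat\zeta)+D(z_0)\le2(|z_0-\zeta|+\epsilon)$. ∎

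An *$s$-relation* is a tuple $R=(l_1,\ldots,l_{2s})$ of distinct integers with $l_1+\cdots+l_s=l_{s+1}+\cdots+l_{2s}$. The following count uses an argument of Ruzsa (1993).

**Lemma A.5.** Let $s\ge2$. A set $V\subset\{1,\ldots,L\}$ of size $v\ge4s^2(sL)^{1/s}$ contains at least $v^{2s}/(2sL)$ $s$-relations.

*Proof.* Let $\psi=\sum_{l\in V}\phi_l$. The number of solutions, with repeated entries allowed, is $I=\int|\psi|^{2s}$. A sum of $s$ elements takes at most $sL$ values, so $I\ge v^{2s}/(sL)$ by the Cauchy–Schwarz inequality.

The solutions in which two given positions coincide number at most $v\int|\psi|^{2s-2}\le vI^{1-1/s}$. There are fewer than $2s^2$ pairs of positions, and $I^{1/s}\ge4s^2v$. Hence at most $I/2$ solutions have a repeated entry. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Sufficiency.** We condition on the covariates and work on the event of Lemma A.1.

*Class I.* The functional $\mathbf Q\mapsto Q_{kk}$ vanishes on $\mathcal Q_1$, so Lemma A.1 applies to $T_1$. The constant in (3) affects only the $(0,0)$ entry. Thus $E_xT_1=\|\beta_k\|^2$ and $\mathrm{var}_x(T_1)\le C/n$. The cutoff $\rho^2/2$ succeeds by Chebyshev's inequality.

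*Class II.* If a bilinear form vanishes on $\mathcal X_2$, then so does its transpose, by exchangeability. Its symmetric part is then in $\mathcal Q_2$, so its $(k,k)$ entry is zero. Lemma A.1 and (4) give

$$E_xT_2=\sum_{|l|\le L}|b_{kl}|^2\ge\|\beta_k\|^2-ML^{-2r},\qquad\mathrm{var}_x(T_2)\le CL/n.$$

Take $L=\lceil n^{1/(4r+1)}\rceil$ and the cutoff $\rho^2/2$.

*Class III.* We use the Łojasiewicz inequality (Bochnak, Coste, and Roy 1998, cor. 2.6.7). It states that if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then some power of $|f_2|$ is at most $C|f_1|$.

Take $f_1=E|q_{\mathbf c}-q_{\mathbf c'}|^2$ and $f_2=|c_k|^2$, which are polynomials in the real and imaginary parts of $(\mathbf c,\mathbf c')$. Since there are no twins, there is an $a\ge1$ such that

$$|c_k|^{2a}\le C(E|q_{\mathbf c}-q_{\mathbf c'}|^2)^{1/2}\quad\text{whenever }|\mathbf c|,|\mathbf c'|\le M'\text{ and }c'_k=0. \tag{A.2}$$

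By homogeneity, $a$ does not depend on $M'$. Lemma A.1 lets us replace the population norm by $\|\cdot\|_n$.

Since $v_l=0$, we have $E_x\|\hat q_l-q_{\mathbf b_l}\|_n^2\le C/n$. Hence $T_3=O_P(Ln^{-1/2})$ when $\beta_k=0$. In general, (A.2) and Jensen's inequality give

$$T_3\ge cL^{1-a}(\|\beta_k\|^2-ML^{-2r})_+^a-O_P(Ln^{-1/2}).$$

Take $L=\lceil n^{1/\{a(4r+2)\}}\rceil$ and $\rho_n=L^{-r}$. Under the alternative, the first term is at least $c(\rho/\rho_n)^{2a}Ln^{-1/2}$. The cutoff $(\rho/\rho_n)Ln^{-1/2}$ therefore succeeds.

*Class IV.* Choose $L\asymp(\log n)^{1/2}$ with $g_L^2\ge n^{-1/2}$. By (2),

$$E_x\|\hat\beta_k-\beta_k\|^2\le CLn^{-1/2}+ML^{-2r}\le C(\log n)^{-r}. \tag{A.3}$$

Use the cutoff $\rho/2$ for $T_4$.

**Necessity.** *Class IV.* Let $\mathbf c,\mathbf c'$ be twins and let $N=\lceil C_0(\log n)^{1/2}\rceil$. Take $\eta=cN^{-r}$ small enough that $\boldsymbol\beta=\eta\,\mathrm{Re}(\mathbf c\phi_N)$ and $\boldsymbol\beta'=\eta\,\mathrm{Re}(\mathbf c'\phi_N)$ satisfy (C4). Then $\beta'_k=0$ and $\|\beta_k\|\asymp(\log n)^{-r/2}$.

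For one subject, let $\mathbf z=(\mathbf x_j^T\mathbf c)_j$ and $\mathbf z'=(\mathbf x_j^T\mathbf c')_j$. The twin property and (C2) give $\mathbf z\mathbf z^*=\mathbf z'\mathbf z'^*$. Thus $\mathbf z$ and $\mathbf z'$ differ by a scalar of modulus 1 that depends only on the covariates. If $\delta$ is uniform, then multiplying $\phi_N(\delta)$ by this scalar does not change its law. The two laws of the data then coincide, whatever the number of visits and the noise level. Lemma A.2 completes the argument.

*Class I.* Let $\boldsymbol\beta=2\rho\,\mathbf e_k\mathrm{Re}\,\phi_N$ with $N=\lceil\log n\rceil$. By Lemma A.2 we may take $\delta$ uniform, so that $E_\delta\boldsymbol\mu=0$. Lemma A.3 with $K=1$ gives $\chi^2(1\,\|\,f_{\boldsymbol\beta})\le C\rho^4=o(1/n)$.

*Class II.* Choose $\mathbf Q\in\mathcal Q_1$ with $Q_{kk}=1$, and put $\mathbf a_0=\mathbf Q\mathbf e_k$. The $k$th row and column of $\mathbf Q-\mathbf a_0\mathbf a_0^T$ vanish. Its spectral decomposition, padded with zero vectors, gives

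$$\mathbf Q=\sum_{s=0}^p\mathbf a_s\mathbf a_s^T-\sum_{s=0}^p\mathbf a'_s\mathbf a_s'^T. \tag{A.4}$$

The $k$th coordinate of $\mathbf a_0$ is 1, and that of every other vector is 0.

In (A.1), take $F=\{N(B+1),N(B+2),\ldots,2NB\}$, divided into blocks of $p+1$ frequencies. Under the alternative prior, assign $\mathbf a_0,\ldots,\mathbf a_p$ to each block in an independent random order. Under the null prior, use $\mathbf a'_0,\ldots,\mathbf a'_p$. Then $\|\beta_k\|^2$ equals $2\eta^2/(p+1)$ under the first prior and 0 under the second.

Apply Lemma A.3 with $K=2$. We have

$$E_\delta(\mu_j\mu_{j'})=\sum_{l,l'\in F\cup(-F)}(\mathbf x_j^T\mathbf b_l)(\mathbf x_{j'}^T\mathbf b_{l'})\,g_{l+l'}\,\phi_l(t_j)\phi_{l'}(t_{j'}).$$

The terms with $l'=-l$ contribute $\sum_{l\in F}\{S(\mathbf c_l)+S_l(\mathbf c_l)\}$ to $f_{\boldsymbol\beta}$, where

$$S(\mathbf c)=\alpha^2\sum_j(y_j^2-1)\,q_{\mathbf c}(\mathbf x_j,\mathbf x_j),\qquad S_l(\mathbf c)=\alpha^2\sum_{j\ne j'}y_jy_{j'}\,\mathrm{Re}\{q_{\mathbf c}(\mathbf x_j,\mathbf x_{j'})\phi_l(t_j-t_{j'})\}.$$

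By (A.4), $\sum_lS(\mathbf c_l)$ is the same nonrandom function under both priors. The $S_l$'s involve different frequencies and are orthogonal, so $\|\sum_lS_l(\mathbf c_l)\|_*^2\le C\alpha^4B$.

In the terms with $l+l'\ne0$, distinct unordered pairs $\{l,l'\}$ carry orthonormal monomials in $\boldsymbol\xi$. Their prior mean square is therefore at most $C\alpha^4B\sum_lg_l^2\le C\alpha^4B$. The first-order term has norm at most $C\eta g_B$.

Take $N=1$, $B\asymp n^{1/(4r+1)}$, and $\eta=(p+1)^{1/2}\rho=o(B^{-r})$. For independent draws $\boldsymbol\beta,\boldsymbol\beta'$ from the two priors,

$$E\chi^2(f_{\boldsymbol\beta}\,\|\,f_{\boldsymbol\beta'})\le C(\eta^4/B+\eta^6+\eta^2g_B^2)=o(1/n).$$

This proves part b.

*Class III.* Use the same priors, now with $\mathbf Q\in\mathcal Q_2$ and

$$N=\lceil\log n\rceil,\qquad\eta=n^{-\kappa},\qquad B\asymp\eta^{-1/r}/\log^2n. \tag{A.5}$$

We may take $\delta$ uniform. Then $f_{\boldsymbol\beta}=1+\sum_l\{S(\mathbf c_l)+S_l(\mathbf c_l)\}+\mathrm{rem}$.

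Define $f^*$ by dropping the remainder, replacing $y_j$ by $\tilde y_j=y_j1\{|y_j|\le\log n\}$, and replacing $y_j^2-1$ by $\tilde y_j^2-E_0\tilde y_j^2$. This function integrates to 1 and satisfies $|f^*-1|\le C\eta^2\log^2n\le1/2$, so it is a density. Since $\kappa>1/6$, we have $E\|f^*-f_{\boldsymbol\beta}\|_*^2\le C\eta^6+o(1/n)=o(1/n)$. It therefore suffices to compare the two mixtures of $(f^*)^{\otimes n}$.

Because $\mathbf Q\in\mathcal Q_2$, the prior mean $\bar f$ of $f^*$ is the same under both priors. Under either one, $W=f^*-\bar f$ is a sum of independent centered block contributions $W_b$. These have $L_2(P_0)$-norm at most $C\alpha^2$ and lie in fixed, mutually orthogonal subspaces.

Let $W'$ be an independent copy of $W$. The divergence of the mixture from $\bar f^{\otimes n}$ satisfies

$$1+\chi^2=E(1+\langle W,W'/\bar f\rangle)^n\le E\exp(n\langle W,W'/\bar f\rangle)\le E\exp\{Cn^2\alpha^4E_0(W'/\bar f)^2\}\le\exp(Cn^2\alpha^8B).$$

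The second inequality applies Hoeffding's lemma to each block given $W'$, followed by Bessel's inequality. Finally, $n^2\alpha^8B=n^2\eta^8/B^3\to0$ when $\kappa>r/(4r+3/2)$. This proves Theorem 1. ∎

For Corollary 1, independence makes the supports products over the covariates.

- If covariate $k$ has three values, then for $\mathbf Q\in\mathcal Q_1$ the form $\mathbf x^T\mathbf Q\mathbf x$ is a quadratic in $x^{(k)}$ with three roots. Hence $Q_{kk}=0$.
- If it has two values $u,u'$, then $(x^{(k)}-u)(x^{(k)}-u')=0$ excludes class I. If it can change, then all four pairs of values occur by (C2). A double difference gives $Q_{kk}(u-u')^2=0$ for $\mathbf Q\in\mathcal Q_2$.
- If it has two values and cannot change, then $2\mathbf e_k-(u+u')\mathbf e_0$ and $(u-u')\mathbf e_0$ are twins. ∎

### A.3 Proof of Theorem 2

By symmetry, take $k=1$. The matrix $\mathrm{diag}(-1,1,1,1)\in\mathcal Q_2$ excludes classes I and II.

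For $c'_1=0$, let $\mathbf G$ be the lower $3\times3$ block of $\mathrm{Re}(\mathbf c\mathbf c^*)-\mathrm{Re}(\mathbf c'\mathbf c'^*)$. Both matrices in this difference are positive semidefinite of rank at most 2. Hence $\lambda_{\min}(\mathbf G)\le0$, while $\lambda_{\max}(\mathbf G)\ge|c_1|^2$. Averaging over antipodal points removes the linear terms and shows that

$$\sup_{\mathcal X_2}|q_{\mathbf c}-q_{\mathbf c'}-v|\ge|c_1|^2/2\quad\text{for every constant }v.$$

Thus there are no twins. By equivalence of norms in finite dimension, (A.2) holds with $a=1$, even after subtracting a constant. Include an additive constant in the infimum in (5) to absorb $v_l$. The class III argument then shows that $n^{-r/(4r+2)}$ is sufficient.

For necessity we match moments, as in the positivity problem of Juditsky and Nemirovski (2002). Set $\mathbf c(-1)=\mathbf e_1+\iota\mathbf e_2$, and $\mathbf c(\theta)=\mathbf e_0+\iota\theta^{1/2}\mathbf e_3$ for $\theta\ge0$. In both cases, $q_{\mathbf c(\theta)}=1+\theta(x^{(3)})^2$ on the sphere.

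Fix $K\ge2$, and give $\theta=s-1$ the weight $2^{1-K}\binom Ks$. The even values of $s$ in $\{0,\ldots,K\}$ form one probability distribution, and the odd values form another. Their moments of order less than $K$ agree.

Use (A.1) with the same $F$ and with (A.5). Put $\mathbf c_l=\mathbf c(\theta_l)$, where the $\theta_l$'s are iid from one of the two distributions. The odd distribution gives $\beta_1=0$. The even one gives $\|\beta_1\|\ge c\eta$ with probability tending to 1. Since $\kappa>r/(4r+2)\ge1/6$, we may again pass to $f^*$, which is affine in each $\theta_l$.

Change the distribution of one $\theta_l$ at a time. Given the others, $f^*=f_0+\theta_lW$, where $f_0\ge1/2$ is a density, $E_0W=0$, and $E_0W^2\le C\alpha^4$. Expand the product $\prod_{i=1}^n(1+\theta_lW/f_0)$ over subsets of subjects.

Subsets of size less than $K$ contribute equally under the two distributions. Different subsets are orthogonal under $f_0^{\otimes n}$, and a subset of size $s$ has squared norm at most $(C\alpha^4)^s$. One change therefore costs at most $C(n\alpha^4)^{K/2}$ in total variation, provided that $n\alpha^4\le1$.

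The total cost is at most $CB(n\alpha^4)^{K/2}$. Now $n\alpha^4\asymp n^{1-\kappa(4+2/r)}\log^4n$ decays polynomially. The total cost thus tends to 0 for a sufficiently large fixed $K$. ∎

### A.4 Proof of Theorem 3

**Part a.** The upper bound is (A.3). For the lower bound, apply the class IV argument with $\mathbf c=\mathbf e_k$ and $\mathbf c'=-\mathbf e_k$. The two laws are $o(1)$ apart, while the two functions are at distance of order $(\log n)^{-r/2}$.

**Upper bound in part b.** We write $X\lesssim Y$ when $X\le C(\log n)^CY$.

The sequence $A_h$ decreases and $U_h$ increases. Let $h$ be the least positive integer with

$$\gamma\le\gamma_h=(h+1)(4hr+1)/(2hr+1).$$

Then $\rho^*\asymp\rho=\max(A_h,U_{h-1})$, where $U_0=0$. If $h=1$, a Fourier series estimator based on the dated subjects attains $A_1$, by the calculation in (A.3) with $g_l=1$ and $L\asymp m^{1/(2r+1)}$.

Suppose that $h\ge2$. Since $\gamma>\gamma_{h-1}>2h-1$, we have $J\ge2h$. Put $L=\lceil\rho^{-1/r}\rceil$. The definitions in (6) give

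$$L^{1/h}\le Cm\rho^2,\qquad L^{1+1/(s-1)}\le Cn\rho^{4s},\quad 2\le s\le h. \tag{A.6}$$

Split the undated subjects into $h$ batches of nearly equal size.

*Moments.* By (C2), it suffices to estimate $\mathbf x_\circ^T\boldsymbol\beta$ for $p+1$ linearly independent points $\mathbf x_\circ\in\mathcal X_1$. Fix one, and put $\theta_l=\mathbf x_\circ^T\mathbf b_l$.

By Riesz representation, there is a bounded function $w$ with $E\{w(\mathbf x)P(\mathbf x)\}=P(\mathbf x_\circ)$ for all polynomials $P$ of degree at most $J$. For an $s$-relation $R$, define

$$M_R(\mathbf z)=\prod_{j\le s}z_{l_j}\prod_{s<j\le2s}\bar z_{l_j},\qquad Z_R=w(\mathbf x)\prod_{j\le s}y_j\phi_{-l_j}(t_j)\prod_{s<j\le2s}y_j\phi_{l_j}(t_j).$$

Given $(\mathbf x,\delta)$, the visits are independent, and the factors $\phi_{\pm l_j}(\delta)$ multiply to 1. Distinct tuples give orthonormal functions of the times. Therefore

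$$EZ_R=M_R(\boldsymbol\theta),\qquad E\Big|\sum_Ru_RZ_R\Big|^2\le C\sum_R|u_R|^2. \tag{A.7}$$

*Grouping.* The same formula with $R=(l,l)$ gives an unbiased estimate of $|\theta_l|^2$. Let $\hat P_l$ be the real part of its average over the first batch. By (A.6) with $s=2$, and because $r\ge1$, we have $n\rho^4\ge cL^6$. Chebyshev's inequality then gives $\max_{1\le l\le L}|\hat P_l-|\theta_l|^2|\le\rho^2/L$ with probability tending to 1.

For $\alpha^2=2^i\rho^2/L$, $i\ge0$, form the group $G=\{1\le l\le L:2\alpha^2\le\hat P_l<4\alpha^2\}$. There are $O(\log n)$ nonempty groups. The ungrouped coefficients have squared norm at most $3\rho^2$, and we estimate them by 0. Within a group,

$$\alpha\le|\theta_l|\le3\alpha. \tag{A.8}$$

Fix a group. Call a list of vectors *good* if some member is within distance $\lesssim\rho$ of the corresponding part of $\boldsymbol\theta$. We may assume that all list entries satisfy (A.8), because projection onto that annulus at most doubles the error.

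We claim that for $s=1,\ldots,h$, the first $s$ batches yield a list of log-cardinality $\lesssim L^{1/s}$ that is good, simultaneously for all groups, with probability tending to 1. For $s=1$, use a grid of mesh $1/n$. Assume the claim for $s-1$, condition on the first $s-1$ batches, and set

$$a=\lceil8s^2(sL)^{1/s}\rceil,\qquad d=\lfloor a^{2s-1}/(2\cdot4^sL)\rfloor.$$

Note that $d\to\infty$.

Consider $V\subset G$ of size $v$. If $v\le a$, a grid gives a good list on $V$ of the required size. If $\alpha^2v\le\rho^2$, any single vector satisfying (A.8) is good. In the remaining case, we construct a suitable list on a subset $V'\subset V$ with $|V'|\ge v/3$, where $V'$ depends only on $V$. Starting from $G$, removing $V'$ repeatedly, and taking the product of the resulting $O(\log L)$ lists then proves the claim.

*A balanced family of relations.* This step is in the spirit of balanced supersaturation (Morris and Saxton 2016). For each $a$-subset $T$ of $V$, fix a maximal family $\mathcal R(T)$ of $s$-relations in $T$ such that no element occurs in more than $d$ of them. Call an element *saturated in $T$* if it occurs in exactly $d$.

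At least $a/2$ elements are saturated. Otherwise, by Lemma A.5, the unsaturated elements contain at least $(a/2)^{2s}/(2sL)$ relations. By maximality, all of these belong to $\mathcal R(T)$. This contradicts $|\mathcal R(T)|\le ad/(2s)$.

Now let $T$ be a uniformly random $a$-subset of $V$. The probabilities $\pi_l=P(l\text{ is saturated in }T\mid l\in T)$ have average at least $1/2$. Hence $V'=\{l:\pi_l\ge1/4\}$ has at least $v/3$ elements.

Define $\omega_R=v\,P\{R\in\mathcal R(T)\}/(ad)$. The degree restriction and the inequality $P(R\subset T)\le(a/v)^{2s}$ give

$$\sum_{R\ni l}\omega_R\le1,\qquad\omega_R\le CL/v^{2s-1}. \tag{A.9}$$

*Estimating the moments.* Let $\Phi(\mathbf z)=\{\omega_R^{1/2}M_R(\mathbf z)/\alpha^{2s-1}\}_R$. For vectors satisfying (A.8),

$$|M_R(\mathbf z)-M_R(\mathbf z')|^2\le C\alpha^{4s-2}\sum_{l\in R}|z_l-z'_l|^2.$$

By (A.9), $\Phi$ is therefore $C$-Lipschitz on such vectors. By (A.7) and (A.9), each subject supplies an unbiased estimate of $\Phi(\boldsymbol\theta)$ whose variance in any direction is at most $CL/(\alpha^2v)^{2s-1}\le CL/\rho^{4s-2}$.

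Apply Lemma A.4, with batch $s$, to the image under $\Phi$ of the preceding list. With probability $1-O(1/n)$, it returns a vector $\hat{\mathbf z}$ such that

$$|\Phi(\hat{\mathbf z})-\Phi(\boldsymbol\theta)|^2\lesssim\rho^2+\frac{L^{1+1/(s-1)}}{n\rho^{4s-2}}\lesssim\rho^2. \tag{A.10}$$

The last step uses (A.6). Only $O(\log^2n)$ such applications are made in all.

*Recovering many coefficients from a few.* Put $\Delta_R=|M_R(\hat{\mathbf z})-M_R(\boldsymbol\theta)|^2/\alpha^{4s-2}$. Let $A\subset V$ have size $a-1$, and suppose for the moment that $\boldsymbol\theta$ is known on $A$.

If $l\notin A$ is saturated in $A\cup\{l\}$, then each of its $d$ relations has all other entries in $A$. For each one, solve $M_R(\mathbf z)=M_R(\hat{\mathbf z})$ for $z_l$, using the true values on $A$. By (A.8), the squared error is at most $\Delta_R$. Estimate $\theta_l$ by the average of the $d$ solutions.

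Choose $A$ uniformly at random. Given $l\notin A$, the set $A\cup\{l\}$ has the law of $T$ given $l\in T$. The expected sum of squared errors over all the coefficients estimated in this way is thus at most

$$\sum_l\sum_{R\ni l}\frac{P\{R\in\mathcal R(T)\mid l\in T\}}d\,\Delta_R=2s\sum_R\omega_R\Delta_R=2s\,|\Phi(\hat{\mathbf z})-\Phi(\boldsymbol\theta)|^2.$$

Each $l\in V'$ either lies in $A$ or is estimated from $A$, with probability at least $1/4$. Draw $K=\lceil4\log(4L)\rceil$ such sets independently. They cover all of $V'$ in this sense with probability at least $3/4$. By Markov's inequality, their total squared error is at most $4sK|\Phi(\hat{\mathbf z})-\Phi(\boldsymbol\theta)|^2$ with probability at least $1/2$. Some choice of $K$ sets therefore has both properties.

The new list enumerates all choices of $K$ sets and all values on their union from a grid of mesh $1/n$ in the annulus. Each other coordinate is computed as above from the first set that permits it, and is set to $\alpha$ if no set does. The log-cardinality is at most $CKa\log n\lesssim L^{1/s}$.

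The solutions are $C$-Lipschitz in the enumerated values, by (A.8). Rounding thus adds at most $C/n$ to each coordinate. By (A.10), the list is good. This proves the claim.

*The dated subjects.* Take the product over groups of the lists for $s=h$. A dated subject gives the unbiased vector $\{w(\mathbf x)y_1\phi_{-l}(t_1)\}_{1\le l\le L}$, whose directional variances are bounded. Lemma A.4 and (A.6) give squared error $\lesssim\rho^2+L^{1/h}/m\lesssim\rho^2$.

Estimate $\theta_0$ by the dated average of $w(\mathbf x)y_1$, and obtain the negative frequencies by conjugation. Frequencies beyond $L$ contribute at most $CL^{-2r}\le C\rho^2$. This proves the upper bound.

**Lower bound in part b.** Fix $h\ge1$, and let $\rho=\min(A_h,U_h)$ and $L=\lceil\rho^{-1/r}\rceil$.

By the theorem of Bose and Chowla (1962), there is a set $\mathcal B\subset\{1,\ldots,L\}$ of size $B\asymp L^{1/h}$ in which the sum of $h$ elements determines those elements up to order. This is a Sidon set of order $h$. For $h=1$, take the whole interval.

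Use (A.1) with

$$\mathbf c_l=\mathbf e_k,\quad N=\lceil\log n\rceil,\quad F=\{N((2h+2)L+b):b\in\mathcal B\},\quad\eta=\rho/(\log n)^{r+1}.$$

Then $\eta(\max F)^r\to0$. By Lemma A.2, we may take the unknown shifts to be uniform.

Apply Lemma A.3 with $K=2h+2$. Each moment $E_\delta(\mu_{j_1}\cdots\mu_{j_s})$ is a sum over the signed combinations of $s$ elements of $F$ that total 0. Because of the offset $(2h+2)L$, such a combination has equally many positive and negative terms.

If the two sides are the same multiset, the term does not depend on $\boldsymbol\xi$. Otherwise, the Sidon property forces $s=2h+2$ and disjoint sides. There are at most $CB^{h+2}$ terms of this second kind, because $h+2$ entries determine the other $h$ up to order. Apart from reordering, they carry orthonormal monomials in $\boldsymbol\xi$.

For independent prior draws $\boldsymbol\beta$ and $\boldsymbol\beta'$, it follows that

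$$E\chi^2(f_{\boldsymbol\beta}\,\|\,f_{\boldsymbol\beta'})\le C(\alpha^{4h+4}B^{h+2}+\eta^{4h+6})\le C\eta^{4h+4}/L.$$

For a dated subject, the Kullback–Leibler divergence is at most $C\eta^2$. The mutual information $I$ between $\boldsymbol\xi$ and the data is at most the mean divergence between independent prior draws. Since $\rho\le\min(A_h,U_h)$ and $\eta=o(\rho)$,

$$I\le C(n\eta^{4h+4}/L+m\eta^2)=o(B).$$

For any fixed $z\in\mathbb C$, we have $P(|\xi_l-z|\ge1)\ge1/2$. By Hoeffding's inequality, every ball of squared radius $B/4$ has prior probability at most $e^{-B/8}$. Fano's inequality now gives, for any estimator $\hat{\boldsymbol\xi}$,

$$P(|\hat{\boldsymbol\xi}-\boldsymbol\xi|^2\le B/4)\le\frac{I+\log2}{B/8}\to0.$$

Apply this to the Fourier coefficients of $\hat\beta_k/\alpha$. We obtain $\|\hat\beta_k-\beta_k\|\ge\eta/2$ with probability tending to 1 under the prior. Choosing the $h$ that gives the largest order in (6) completes the proof. ∎
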